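# A Line Lemma, a Pythagorean Damping Identity, and Short Proofs of the Cross-Ratio Laws for Entropic Zero-Sum Matrix Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Take a finite two-player zero-sum game, regularized by Kullback–Leibler penalties with strictly positive priors and temperatures $\tau_1,\tau_2>0$. Eriksson recently proved four theorems about this game. The one governing convergence at all temperatures shows that a logit best-response step with damping $\eta\in(0,1]$ multiplies the regularized duality gap by at most $1-\eta+\kappa\eta^2$, where $\kappa$ is a cross-ratio coupling constant. We give a simpler proof of that theorem and also prove the other three in full.

First, skew-symmetry of the payoff operator makes a certain difference of divergences constant along a line. Comparing two points of the line gives the equilibrium certificate. Comparing two others gives a Pythagorean identity for the damped step, from which both convergence laws follow. The discrete-time proof uses no conjugate functions and no derivatives.

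Second, the same identity gives the best one-step factor valid for all games and priors with a given $\kappa>0$. It equals $\max\{1-\eta,(1-\eta)^2+\kappa\eta^2\}$, and its minimum over $\eta$ is $\kappa/(1+\kappa)$.

Third, we obtain the hyperbolic contraction bounds without an optimization step, and the spectral, shock and temperature formulas from a single linearization.

**Keywords:** zero-sum games, quantal-response equilibrium, damped best response, Pythagorean identity, Hilbert projective metric.

## 1 Introduction

Throughout, $A\in\mathbb R^{m\times n}$ with $m,n\ge2$, the priors $p\in\Delta_m^\circ$ and $q\in\Delta_n^\circ$ lie in the open probability simplices, and $\tau_1,\tau_2>0$. The regularized game is

$$v(\tau_1,\tau_2):=\min_{x\in\Delta_m}\max_{y\in\Delta_n}\mathcal L(x,y),\qquad \mathcal L(x,y):=x^\top Ay+\tau_1\mathrm{KL}(x\|p)-\tau_2\mathrm{KL}(y\|q).\tag{1}$$

Its unique saddle point $z^*=(x^*,y^*)$ is the quantal-response equilibrium (QRE) [7]. It solves $x^*=T_1y^*$ and $y^*=T_2x^*$, where the logit responses are the probability vectors

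$$(T_1y)_i\propto p_i\,e^{-(Ay)_i/\tau_1},\qquad (T_2x)_j\propto q_j\,e^{(A^\top x)_j/\tau_2}.\tag{2}$$

Eriksson [4] proves four theorems about (1). We treat his Theorem 5.1, on the duality gap and damped best response, as the main one.

The gap is a classical Lyapunov function [5]. For equal temperatures, Lascu, Majka and Szpruch [6, Lemma 3.4 and Theorem 2.3] express it through relative entropies and prove its decay in continuous time. Peña [8, Theorem 2] gives an exact gap recursion for the damped iteration in terms of Fenchel conjugates. Zhao and Zhu [10, Theorem 3.1] obtain the factor $1-\eta+\kappa\eta^2$, with $\kappa$ an operator-norm condition number. Their Frank–Wolfe argument is the shortest earlier proof of that bound known to us. These works suggest three questions.

1. **Cancellation.** The proof in [4] splits the gap into potentials and cancels bilinear terms, once for the flow and again for the iteration. Can one observation replace both calculations?
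2. **Sharpness.** Is $1-\eta+\kappa\eta^2$ the best one-step factor?
3. **Repetition.** Can the three separate linearizations in [4] be merged?

### Summary of Main Results

- **Theorem 2.3 (Cross-Ratio Contraction)** is [4, Theorem 2.3], with a shorter proof of the inequality behind it.
- **Theorem 3.2 (Pythagorean Damping Law)** contains [4, Theorem 5.1]. All its parts follow from Lemma 3.1, whose proof is one line. This is the principal simplification.
- **Theorem 3.3 (Exact One-Step Factor)** improves the rate of [4] for every $\kappa>0$, and is optimal over games and priors with that coupling.
- **Theorems 4.2 and 5.1 (Spectrum, Shocks, Nash Gap and Temperatures)** are [4, Theorems 3.1 and 4.1]. Here we follow the route of [4], but linearize only once.

No result of [4] is assumed. Besides elementary calculus and linear algebra, we use the convexity and nonnegativity of $\mathrm{KL}(\cdot\|v)$, and Pinsker's inequality [1]:

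$$\mathrm{KL}(u\|v)\ge2\,\mathrm{TV}(u,v)^2,\qquad \mathrm{TV}(u,v):=\tfrac12\|u-v\|_1,$$

valid for all probability vectors $u,v$.

## 2 Cross-Ratio Contraction and the Period-2 Threshold

Write $\operatorname{osc}f:=\max_if_i-\min_if_i$. The Hilbert distance between positive probability vectors is $d_H(u,v):=\operatorname{osc}\log(u/v)$.

**Definition 2.1** (Diameter and Coupling [4]). Put

$$\Delta_{\rm cr}:=\max_{i,i',j,j'}|A_{ij}-A_{i'j}-A_{ij'}+A_{i'j'}|,\qquad \kappa:=\frac{\Delta_{\rm cr}^2}{16\tau_1\tau_2}.$$

Thus $\Delta_{\rm cr}$ is the largest oscillation of a difference of two rows of $A$, and equally of two columns.

**Lemma 2.2** (Three Oscillation Bounds). *Let $u,v\in\Delta_m$ and $t:=\mathrm{TV}(u,v)$. In (b) and (c), assume $u,v\in\Delta_m^\circ$ and put $R:=d_H(u,v)$.*

(a) $\langle f,u-v\rangle\le t\operatorname{osc}f$ *for all $f\in\mathbb R^m$.*

(b) $t\le\tanh(R/4)$.

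(c) $\mathrm{KL}(u\|v)\le R^2/8$.

These inequalities are known. For (b) see [2, Theorem 5.1] and also [9]; the reduction to two blocks below is the one used in [4]. Part (c) is a form of Hoeffding's lemma, whose duality with Pinsker's inequality is standard [1].

*Proof.* **(a)** The positive and negative parts of $u-v$ each have mass $t$.

**(b)** Let $a$ and $b$ be the masses that $u$ and $v$ give to $I:=\{i:u_i>v_i\}$, so $t=a-b$. Summing $u_iv_j\le e^Ru_jv_i$ over $i\in I$, $j\notin I$ gives $a(1-b)\le e^Rb(1-a)$. Since $b+(1-a)=1-t$,

$$4t=4a(1-b)-4b(1-a)\le(e^R-1)\,4b(1-a)\le(e^R-1)(1-t)^2.$$

Adding $(1-t)^2$ gives $(1+t)^2\le e^R(1-t)^2$, which is (b).

**(c)** By (a) and Pinsker's inequality,

$$\mathrm{KL}(u\|v)=\langle\log(u/v),u-v\rangle-\mathrm{KL}(v\|u)\le Rt-2t^2\le R^2/8.\qquad\square$$

**Theorem 2.3** (Cross-Ratio Contraction). *In the following, arguments of $d_H$ are assumed strictly positive.*

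(a) ***One response.*** *For $y,y'\in\Delta_n$,*

$$d_H(T_1y,T_1y')\le\frac{\Delta_{\rm cr}}{\tau_1}\mathrm{TV}(y,y')\le\frac{\Delta_{\rm cr}}{\tau_1}\tanh\frac{d_H(y,y')}4,\tag{3}$$

$$\mathrm{TV}(T_1y,T_1y')\le\tanh\Big(\frac{\Delta_{\rm cr}}{4\tau_1}\mathrm{TV}(y,y')\Big)\le\frac{\Delta_{\rm cr}}{4\tau_1}\mathrm{TV}(y,y').\tag{4}$$

*In particular, $T_1(\Delta_n)$ has TV diameter at most $\tanh(\Delta_{\rm cr}/(4\tau_1))$. The same statements hold for $T_2$ with $\tau_2$.*

(b) ***Two responses.*** *The map $F:=T_1\circ T_2$ is $\kappa$-Lipschitz for both $\mathrm{TV}$ and $d_H$, hence a contraction if $\kappa<1$.*

(c) ***Sharp threshold.*** *Take matching pennies, $A=a\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right]$ with $a>0$, uniform priors and $\tau_1=\tau_2=\tau$, so $\kappa=a^2/\tau^2$. Put $x(r):=(\frac{1+r}2,\frac{1-r}2)$. If $\kappa\le1$, every orbit of $F$ tends to $x^*=x(0)$. If $\kappa>1$, every orbit starting elsewhere tends to the 2-cycle $\{x(r_*),x(-r_*)\}$. Its TV amplitude $r_*\in(0,1)$ is the unique positive solution of $r=\tanh(\sqrt\kappa\,r)$, and the period doubling at $\kappa=1$ is supercritical.*

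*Proof.* **(a)** By (2), $\tau_1d_H(T_1y,T_1y')=\operatorname{osc}A(y-y')$. A difference of two entries of $A(y-y')$ pairs $y-y'$ with a difference of two rows of $A$. So Lemma 2.2(a) gives the first inequality in (3). The rest follows from Lemma 2.2(b), $\tanh s\le s$ for $s\geq0$, and $\mathrm{TV}\le1$. For $T_2$, use columns.

**(b)** In either metric, (a) makes $T_i$ Lipschitz with constant $\Delta_{\rm cr}/(4\tau_i)$. Multiply the constants.

**(c)** As in [4], put $g(r):=\tanh(\sqrt\kappa\,r)$. Then $T_2x(r)=x(g(r))$ and $T_1x(r)=x(-g(r))$. Since $g$ is odd, $F^kx(r)=x((-1)^kg^{\circ2k}(r))$.

The map $g$ is increasing, and on $(0,1]$ the ratio $g(r)/r$ decreases strictly from $\sqrt\kappa$ to $\tanh\sqrt\kappa<1$. So the $g$-orbits in $(0,1]$ converge monotonically to $0$ if $\kappa\le1$, and to the unique positive fixed point $r_*$ if $\kappa>1$. Finally, $F$ has multiplier $-\kappa$ at $x^*$, and $\sqrt\kappa=\operatorname{artanh}(r_*)/r_*$ shows that $r_*\downarrow0$ as $\kappa\downarrow1$. $\square$

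## 3 The Line Lemma and the Pythagorean Damping Law

We treat the two players together. For $z=(x,y)$ and $z'=(x',y')$ in $Z:=\Delta_m\times\Delta_n$, put

$$Tz:=(T_1y,T_2x),\qquad Bz:=(Ay,-A^\top x),\qquad D(z\|z'):=\tau_1\mathrm{KL}(x\|x')+\tau_2\mathrm{KL}(y\|y').$$

The duality gap is $\mathrm{Gap}(z):=\max_{y'}\mathcal L(x,y')-\min_{x'}\mathcal L(x',y)$. The zero-sum property says that $\langle d,Bd\rangle=0$ for all $d\in\mathbb R^{m+n}$. With $\pi:=(p,q)$, taking logarithms in (2) gives

$$D(u\|Tz)=D(u\|\pi)+\langle u,Bz\rangle+c(z)\qquad(u,z\in Z),\tag{5}$$

where $c(z)$ collects the normalizing constants and does not depend on $u$.

**Lemma 3.1** (Line Lemma). *For $z,w\in Z$, the function $u\mapsto D(u\|Tw)-D(u\|Tz)$ is constant on every segment in $Z$ parallel to $w-z$.*

*Proof.* By (5) it is $\langle u,B(w-z)\rangle$ plus a constant, and $\langle w-z,B(w-z)\rangle=0$. $\square$

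**Theorem 3.2** (Pythagorean Damping Law). *Let $z\in Z$, $\eta\in(0,1]$ and $z_\eta:=(1-\eta)z+\eta Tz$.*

(a) ***Gap formula and certificate.***

$$\mathrm{Gap}(z)=D(z\|Tz)=D(z\|z^*)+D(z^*\|Tz)\ge D(z\|z^*).\tag{6}$$

(b) ***Discrete time.***

$$\mathrm{Gap}(z_\eta)=D(z_\eta\|Tz)+D(Tz\|Tz_\eta)\le(1-\eta+\kappa\eta^2)\,\mathrm{Gap}(z).\tag{7}$$

*The factor is $\kappa$ at $\eta=1$, which minimizes it when $\kappa\le\frac12$. When $\kappa>\frac12$, its minimum is $1-\frac1{4\kappa}$, at $\eta=\frac1{2\kappa}$.*

(c) ***Continuous time.*** *A solution of $\dot z=Tz-z$ starting in $\Delta_m^\circ\times\Delta_n^\circ$ stays there and satisfies*

$$\frac d{dt}\mathrm{Gap}(z)=-\mathrm{Gap}(z)-D(Tz\|z).\tag{8}$$

*Hence $\mathrm{Gap}(z(t))\le e^{-t}\,\mathrm{Gap}(z(0))$ for $t\ge0$.*

*Proof.* **(a)** For $u=(x',y')\in Z$, equations (1) and (5) give

$$\mathcal L(x,y')-\mathcal L(x',y)=D(z\|\pi)-D(u\|\pi)-\langle u,Bz\rangle=D(z\|Tz)-D(u\|Tz).$$

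The maximum is at $u=Tz$, which proves the first equality. For the second, use Lemma 3.1 with $w=z^*=Tz^*$, and compare $u=z$ with $u=z^*$.

**(b)** The points $z$, $z_\eta$, $Tz$ are collinear. Use Lemma 3.1 with $w=z_\eta$, and compare $u=z_\eta$ with $u=Tz$:

$$D(z_\eta\|Tz_\eta)-D(z_\eta\|Tz)=D(Tz\|Tz_\eta)-0.$$

This is the equality in (7). By convexity, $D(z_\eta\|Tz)\le(1-\eta)\,\mathrm{Gap}(z)$.

For the other term, put $s_1:=\mathrm{TV}(x,T_1y)$, $s_2:=\mathrm{TV}(y,T_2x)$ and $N:=2\tau_1s_1^2+2\tau_2s_2^2$. Pinsker's inequality gives $N\le\mathrm{Gap}(z)$. The step moves the players by $\eta s_1$ and $\eta s_2$ in TV, so Lemma 2.2(c) and (3) give

$$D(Tz\|Tz_\eta)\le\frac{(\Delta_{\rm cr}\eta s_2)^2}{8\tau_1}+\frac{(\Delta_{\rm cr}\eta s_1)^2}{8\tau_2}=\kappa\eta^2N\le\kappa\eta^2\,\mathrm{Gap}(z).\tag{9}$$

Adding the two bounds proves (7). Minimizing the quadratic gives the stated dampings.

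**(c)** Since $\dot z\ge-z$ coordinatewise, $z(t)\ge e^{-t}z(0)>0$. The gap is smooth in the interior by (6), so its derivative along the flow is the derivative of $\mathrm{Gap}(z_\eta)$ at $\eta=0^+$. In (7), the term $D(Tz\|Tz_\eta)$ is $O(\eta^2)$ by (9). The term $D(z_\eta\|Tz)$ has derivative $-D(z\|Tz)-D(Tz\|z)$, because for positive probability vectors $x,x'$,

$$\frac d{d\eta}\Big|_{0}\mathrm{KL}\big(x+\eta(x'-x)\,\|\,x'\big)=\langle x'-x,\log(x/x')\rangle=-\mathrm{KL}(x\|x')-\mathrm{KL}(x'\|x).$$

This proves (8), and so $e^t\,\mathrm{Gap}(z(t))$ is nonincreasing. $\square$

The equality in (7) has the form of Csiszár's Pythagorean identity [3]. After conjugates are translated into divergences, it is equivalent to the entropic case of Peña's recursion [8]. What we add is this form of it and its derivation from Lemma 3.1.

The proof of (b) discards a convexity defect, which also appears in [8]. Keeping it gives the best constant.

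**Theorem 3.3** (Exact One-Step Factor). *Let $\eta\in(0,1]$ and $\rho(\kappa,\eta):=\max\{1-\eta,\,(1-\eta)^2+\kappa\eta^2\}$.*

(a) ***Upper bound.*** *For all $z\in Z$, $\mathrm{Gap}(z_\eta)\le\rho(\kappa,\eta)\,\mathrm{Gap}(z)$. The minimum of $\rho$ over $\eta$ is $\kappa/(1+\kappa)$, at $\eta=1/(1+\kappa)$.*

(b) ***Optimality.*** *For each $\kappa>0$ and each $\eta$, no smaller factor holds for all games with coupling $\kappa$, all positive priors and all $z$.*

*Proof.* **(a)** Expanding the logarithms gives the standard compensation identity

$$(1-\eta)D(z\|Tz)=D(z_\eta\|Tz)+(1-\eta)D(z\|z_\eta)+\eta D(Tz\|z_\eta).$$

By Pinsker's inequality, the last two terms sum to at least $(1-\eta)\eta^2N+\eta(1-\eta)^2N=\eta(1-\eta)N$. With (7) and (9),

$$\mathrm{Gap}(z_\eta)\le(1-\eta)\,\mathrm{Gap}(z)+\big(\kappa\eta^2-\eta(1-\eta)\big)N.$$

Now use $0\le N\le\mathrm{Gap}(z)$. The quadratic $(1-\eta)^2+\kappa\eta^2$ is least at $\eta=1/(1+\kappa)$, where it equals $1-\eta=\kappa/(1+\kappa)$.

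**(b)** Take matching pennies with $\tau=1$, $a=\sqrt\kappa$ and $z=(x(r),x(s))$. Near the origin, $\mathrm{KL}(x(r)\|x(r'))=(\frac12+o(1))(r-r')^2$. Hence (6) gives $\mathrm{Gap}(z)=(\frac{1+\kappa}2+o(1))(r^2+s^2)$. The linear part of the step is

$$(r,s)\mapsto(1-\eta)(r,s)+\eta\sqrt\kappa\,(-s,r),$$

which multiplies $r^2+s^2$ by $(1-\eta)^2+\kappa\eta^2$. The ratio of gaps tends to this value as $(r,s)\to0$.

Now change the first prior to $p=(1-\varepsilon,\varepsilon)$, which leaves $\kappa$ unchanged, and let $\varepsilon\to0$. Uniformly on $Z$, we have $(T_1y)_2=O(\varepsilon)$ and $\mathrm{Gap}(x,y)=x_2\log(1/\varepsilon)+O(1)$. A step from $x_2=1$ leads to $x_2=1-\eta+O(\varepsilon)$, so the ratio of gaps tends to $1-\eta$. $\square$

## 4 One Linearization for the Spectrum and Payoff Shocks

Let $X:=\operatorname{diag}x^*$ and $Y:=\operatorname{diag}y^*$. Let $\Pi_1,\Pi_2$ be the orthogonal projections onto the two summands of $E:=(\sqrt{x^*})^\perp\oplus(\sqrt{y^*})^\perp$. Define

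$$P_1:=\tau_1^{-1/2}\Pi_1X^{1/2},\qquad P_2:=\tau_2^{-1/2}\Pi_2Y^{1/2},\qquad P:=\operatorname{diag}(P_1,P_2),\qquad K:=P_1AP_2^\top.$$

The matrix $K$ is the operator $K_*$ of [4]. Its nonzero singular values are $\sigma_1\ge\dots\ge\sigma_r$, with $\sigma_1:=0$ if $r=0$. Put

$$S:=PBP^\top=\begin{pmatrix}0&K\\-K^\top&0\end{pmatrix},\qquad M_1:=(I+KK^\top)^{-1},\qquad M_2:=(I+K^\top K)^{-1}.$$

Then $M:=\operatorname{diag}(M_1,M_2)=(I-S^2)^{-1}$.

Each tangent vector to $Z$ at $z^*$ is $\delta z=P^\top\omega$ for a unique $\omega\in E$. Its squared length is $|\omega|^2=\tau_1\|\delta x\|_{\rm FR}^2+\tau_2\|\delta y\|_{\rm FR}^2$, where $\|\delta x\|^2_{\rm FR}:=\sum_i\delta x_i^2/x_i^*$ and likewise for $y$. Finally, let

$$\Phi(z)=(\xi,\zeta):=\big(\tau_1\log(x/p)+Ay,\ \tau_2\log(y/q)-A^\top x\big).$$

The kernel of each $P_i$ consists of the constant vectors. Thus an interior $z$ is the QRE exactly when $P\Phi(z)=0$. This remains true when the parameters in $\Phi$ vary and $P$ is held fixed.

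**Lemma 4.1** (Linear Response). *A displacement $P^\top\omega$ from $z^*$, with $\omega\in E$, changes $P\Phi$ to first order by $(I+S)\omega$. The QRE is $C^\infty$ in $(A,\tau_1,\tau_2)$. If an infinitesimal parameter change alters $P\Phi$ at the fixed point $z^*$ by $-f$, then the QRE moves by $P^\top\omega$ with*

$$\omega=(I-S)Mf.\tag{10}$$

*Proof.* The derivative of $\Phi$ at $z^*$ is $\operatorname{diag}(\tau_1X^{-1},\tau_2Y^{-1})+B$. Multiplying by $P$ on the left and $P^\top$ on the right gives $I+S$ on $E$. This map preserves $E$ and has inverse $(I-S)M$. Apply the implicit function theorem. $\square$

**Theorem 4.2** (Spectrum and Shock Dampening).

(a) ***Spectrum.*** *Consider the flow $\dot x=-(\operatorname{diag}x-xx^\top)\xi$, $\dot y=-(\operatorname{diag}y-yy^\top)\zeta$. In the coordinates $(X^{-1/2}\delta x,Y^{-1/2}\delta y)\in E$, its linearization at $z^*$ is*

$$J=\begin{pmatrix}-\tau_1I&-\sqrt{\tau_1\tau_2}\,K\\ \sqrt{\tau_1\tau_2}\,K^\top&-\tau_2I\end{pmatrix}\bigg|_E.$$

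*Its eigenvalues are $-\tau_1$ and $-\tau_2$, repeated $m-1-r$ and $n-1-r$ times, and*

$$\lambda_k^\pm=-\frac{\tau_1+\tau_2}2\pm\sqrt{\Big(\frac{\tau_1-\tau_2}2\Big)^2-\tau_1\tau_2\sigma_k^2}\qquad(1\le k\le r).$$

*A pair is real if $\sigma_k\le\frac{|\tau_1-\tau_2|}{2\sqrt{\tau_1\tau_2}}=\sinh(\frac12|\log(\tau_1/\tau_2)|)$. Otherwise it is nonreal, with real part $-(\tau_1+\tau_2)/2$.*

(b) ***Shocks.*** *The QRE is smooth in $A$. For an infinitesimal change $\delta A$, put $f_x:=-P_1\,\delta A\,y^*$ and $f_y:=P_2\,\delta A^\top x^*$. Then*

$$\tau_1\|\delta x^*\|_{\rm FR}^2+\tau_2\|\delta y^*\|_{\rm FR}^2=f_x^\top M_1f_x+f_y^\top M_2f_y.$$

*This lies between $(1+\sigma_1^2)^{-1}V$ and $V$, where*

$$V:=|f_x|^2+|f_y|^2=\tau_1^{-1}\operatorname{Var}_{x^*}(\delta A\,y^*)+\tau_2^{-1}\operatorname{Var}_{y^*}(\delta A^\top x^*).$$

*The energy in the $k$-th singular direction is multiplied by $(1+\sigma_k^2)^{-1}$.*

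*Proof.* **(a)** The matrix $\operatorname{diag}x-xx^\top$ annihilates constants, and $\xi$ is constant at $z^*$. So only the variation of $\xi$ contributes. At $z^*$ that matrix equals $\tau_1P_1^\top P_1$, and the same holds for the second player.

With $\Theta:=\operatorname{diag}(\tau_1I,\tau_2I)$, Lemma 4.1 therefore gives $\dot\omega=-\Theta(I+S)\omega$. The stated coordinates are $\Theta^{-1/2}\omega$, so $J=-\Theta^{1/2}(I+S)\Theta^{1/2}$. In singular bases for $K$, this splits into the listed scalar blocks and $r$ blocks of size two. The latter have trace $-(\tau_1+\tau_2)$ and determinant $\tau_1\tau_2(1+\sigma_k^2)$.

**(b)** Apply (10) with $f=(f_x,f_y)$. Since $S^\top=-S$,

$$|\omega|^2=f^\top M(I+S)(I-S)Mf=f^\top Mf.$$

The matrix $M$ acts as $(1+\sigma_k^2)^{-1}$ on the $k$-th singular directions and as $1$ on the orthogonal complement of all of them. The formula for $V$ follows from $\tau_1|P_1h|^2=\operatorname{Var}_{x^*}h$ and its analogue for $P_2$. $\square$

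## 5 The Nash Gap and Temperature Derivatives

Write $D_\infty(u\|v):=\log\max_i(u_i/v_i)$. Let $H$ be Shannon entropy and $H_\infty(u):=-\log\max_iu_i$. Let $v_0$ be the value of the unregularized game, and put $\mathrm{NashGap}(x,y):=\max_j(A^\top x)_j-\min_i(Ay)_i$.

**Theorem 5.1** (Nash Gap and Temperature Derivatives).

(a) ***Nash gap.***

$$\mathrm{NashGap}(z^*)=\tau_1\big(D_\infty(x^*\|p)-\mathrm{KL}(x^*\|p)\big)+\tau_2\big(D_\infty(y^*\|q)-\mathrm{KL}(y^*\|q)\big).$$

*This vanishes exactly when $z^*=(p,q)$. For uniform priors it equals $\tau_1(H-H_\infty)(x^*)+\tau_2(H-H_\infty)(y^*)\le\tau_1\log m+\tau_2\log n$.*

(b) ***Value.*** *The function $v$ is $C^\infty$ on $\mathbb R_{>0}^2$, and*

$$-\tau_2\log\frac1{\min_jq_j}\le v-v_0\le\tau_1\log\frac1{\min_ip_i},$$

$$\partial_{\tau_1}v=\mathrm{KL}(x^*\|p),\qquad\partial_{\tau_2}v=-\mathrm{KL}(y^*\|q).$$

*With $g_x:=\Pi_1X^{1/2}\log(x^*/p)$ and $g_y:=\Pi_2Y^{1/2}\log(y^*/q)$,*

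$$\partial_{\tau_1}^2v=-\frac{g_x^\top M_1g_x}{\tau_1},\qquad\partial_{\tau_2}^2v=\frac{g_y^\top M_2g_y}{\tau_2},\qquad\partial_{\tau_1}\partial_{\tau_2}v=\frac{g_y^\top K^\top M_1g_x}{\sqrt{\tau_1\tau_2}}.$$

*In particular, $v$ is concave in $\tau_1$ and convex in $\tau_2$.*

*Proof.* **(a)** The first summand is the maximum minus the $x^*$-mean of $\tau_1\log(x^*/p)$. This vector is $-Ay^*$ plus a constant, so the summand equals $x^{*\top}Ay^*-\min_i(Ay^*)_i$. Likewise the second equals $\max_j(A^\top x^*)_j-x^{*\top}Ay^*$. Add them.

Under a positive probability vector, maximum and mean agree only for constants, which gives the vanishing criterion. For uniform priors, the terms $\log m$ and $\log n$ cancel, and $0\le H_\infty(x^*)\le H(x^*)\le\log m$, with the analogous bound for $y^*$.

**(b)** The bounds on $v-v_0$ hold pointwise for $\mathcal L(x,y)-x^\top Ay$, and $\min\max$ preserves order. Smoothness follows from Lemma 4.1. Since $\mathcal L$ is stationary on $Z$ at $z^*$, only its explicit dependence on the temperatures contributes to the first derivatives.

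Put $\gamma_1:=g_x/\sqrt{\tau_1}$ and $\gamma_2:=g_y/\sqrt{\tau_2}$. A displacement $P^\top\omega$ changes $\mathrm{KL}(x^*\|p)$ by $\langle\gamma_1,\omega_1\rangle$ and $\mathrm{KL}(y^*\|q)$ by $\langle\gamma_2,\omega_2\rangle$. Varying $\tau_1$ gives $f=(-\gamma_1,0)$ in (10), so $\omega=-(M_1\gamma_1,K^\top M_1\gamma_1)$. Varying $\tau_2$ gives $f=(0,-\gamma_2)$, so $\omega_2=-M_2\gamma_2$. Substitution yields the three formulas. $\square$

## 6 Comparison of Proofs and Rates

Table 1 lists the calculations that have been replaced.

**Table 1.** Ingredients of the earlier and present proofs.

| Statement | Earlier argument | Present argument |
|---|---|---|
| Damped step | Conjugate potentials, two second-order bounds and cancellation of first-order terms [4, 10]; a log-sum-exp Hessian and Popoviciu's inequality for the constant [4] | Lemma 3.1, convexity and Pinsker's inequality |
| Dissipation along the flow | Separate differentiation and a six-term cancellation [4] | The derivative of (7) at $\eta=0$ |
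| Certificate | Saddle-point inequalities [4, 6] | Lemma 3.1, with the exact remainder |
| $\mathrm{TV}\le\tanh(d_H/4)$ | Geometry of Hilbert balls [2], or optimization over an odds ratio [4] | One sum and $4\alpha\beta\le(\alpha+\beta)^2$ |
| Local formulas | Three linearizations [4] | Lemma 4.1 |

For every $\kappa>0$, the factor $\kappa/(1+\kappa)$ is smaller than the optimized factor in Theorem 3.2(b). On the matching-pennies benchmark of [4], where $\kappa=16$, it improves the guarantee from $63/64$ to $16/17$.

## 7 Discussion and Open Directions

A damped step moves along the line joining a profile to its response, and the zero-sum interaction vanishes along every single direction. Lemma 3.1 combines these two facts. Two questions raised in [4] remain to be pursued.

1. **More players.** The proof of Lemma 3.1 works for any skew-symmetric block operator, so it applies to pairwise zero-sum network games. We have not determined the sharp coupling constant there.
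2. **Alternating updates.** Theorem 3.3 rules out a uniform one-step factor $1-c/\sqrt\kappa$, with $c>0$ fixed, for simultaneous updates with a common damping. An alternating step generally leaves the line through $z$ and $Tz$, and our argument does not decide whether it can attain that rate.
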